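\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{parskip}
\usepackage{algorithm}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{observation}{Observation}
\newtheorem{example}{Example}

\newcommand{\calA}{\mathcal{A}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\up}[1]{\lceil #1\rceil}
\newcommand{\dn}[1]{\lfloor #1\rfloor}

\title{Fair Rent Division with Budget and Rent Constraints:\\ A Dichotomy beyond Quasi-Linear Utilities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider envy-free rent division among $n$ agents when each room has bounds on its rent and each agent has a budget for each room. For quasi-linear utilities, Gangam, Taherijam and Vazirani solved this problem in polynomial time, including the maximin, leximin, leximax and minimum-spread objectives. We ask which other utilities admit such a theorem.

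Let the utility for a room be an arbitrary valuation minus a cost of paying its rent. The cost is a continuous, strictly increasing, piecewise-linear function from a fixed finite table, indexed by agent types and room types. If the table factors, up to additive constants, into a weight for the agent and a function for the room, then every one of the objectives can be optimized in $O(n^3)$ arithmetic operations. \emph{For every other table, feasibility is strongly NP-complete}, even with one budget per agent and no rent bounds. For quasi-linear utilities with polynomially bounded integer valuations our algorithm needs $n^{2+o(1)}$ operations, which is almost linear in the input.

For the hard tables we give a polynomial-time approximation scheme. On a feasible instance with finite lower bounds, it finds an exactly envy-free allocation that respects all budgets and bounds and gives everyone at least the maximin utility. The rent collected falls short by at most $\eps\Delta$, where $\Delta$ is the total rent minus the sum of the lower bounds. Unless $\mathrm{P}=\mathrm{NP}$, the running time cannot be polynomial in $1/\eps$.
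\end{abstract}

\section{Introduction}
\label{sec:intro}

In rent division, $n$ housemates have to decide who takes which of $n$ rooms and how much of a total rent $R$ each room carries. The usual requirement is that the outcome be \emph{envy-free} (EF): at the chosen rents, everyone has one of her favorite rooms. Without further constraints such an outcome exists under mild assumptions on the utilities~\cite{Sve83,ADG91}.

Tenants, however, have budgets, and rooms may have minimum and maximum rents. Gangam, Taherijam and Vazirani~\cite{GTV25} allow a budget for every agent and room together with two-sided bounds on every rent. Their main theorem gives a polynomial-time algorithm that decides whether an EF allocation meets these constraints, and finds one that is optimal for the maximin, leximin, leximax or minimum-spread objective.

That theorem assumes quasi-linear utilities, so a dollar of rent costs the same to every agent, in every room and at every price. A room may carry its own schedule of taxes and fees, and a tenant may have to borrow once her rent passes some level. To cover such cases we let the utility of agent $i$ for room $j$ at rent $r$ be $v_{ij}-c_{ij}(r)$, where the \emph{cost function} $c_{ij}$ is continuous, strictly increasing and piecewise linear. We describe a class of utilities by a finite \emph{cost table}, which lists one cost function for each type of agent and type of room. The valuations $v_{ij}$ remain arbitrary. We classify all cost tables (Theorem~\ref{thm:main}) by proving three results.

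First, we extend the theorem of~\cite{GTV25} to \emph{separable} utilities $\alpha_i(w_{ij}-g_j(r))$, in which each agent has her own weight and each room has its own cost function. Here the constraints are nonlinear even after the assignment is fixed. Our algorithm solves one assignment problem and $O(\log n)$ unweighted matching problems, and for a fixed table it does only $O(n^2\log n)$ further work. This also improves the quasi-linear case. The analysis in~\cite{GTV25} states no exponent; it allows $O(n^3)$ searches of the envy graph, or $O(n^5)$ operations in a direct implementation. We need $O(n^3)$ operations, and $n^{2+o(1)}$ if the valuations are polynomially bounded integers. The last exponent is optimal.

Second, the extension stops there unless $\mathrm{P}=\mathrm{NP}$. For \emph{every} table that is not separable, it is strongly NP-complete to decide whether a feasible EF allocation exists. One budget per agent suffices, and no rent bounds are needed.

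Third, every table admits a polynomial-time approximation scheme in which only the total rent is relaxed. For instance, if rents must be non-negative and the instance is feasible, the scheme collects between $(1-\eps)R$ and $R$. Envy-freeness, budgets and rent bounds hold exactly, and the minimum utility is at least the maximin value of the exact problem. The scheme needs finite lower bounds and a bounded number of distinct slopes, and it makes no promise about the other objectives. For non-separable tables there is no fully polynomial scheme unless $\mathrm{P}=\mathrm{NP}$.

The two sides differ in the role of the assignment. With separable utilities one assignment serves all feasible rent vectors, and the attainable totals form an interval. Otherwise the assignment may have to change as rents rise, and budgets cut gaps into the set of attainable totals. The hardness proof turns these gaps into binary choices. The approximation scheme guesses the few large gaps and steps across the small ones.

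\textbf{Organization.} Earlier work is discussed in Section~\ref{sec:related}, and the model is set up in Section~\ref{sec:prelim}. Sections~\ref{sec:separable}, \ref{sec:hard} and~\ref{sec:ptas} contain the three results in the order above, and Section~\ref{sec:main} assembles them. A $\dagger$ means that the proof is in Appendix~\ref{app:proofs}.

\section{Related Work}
\label{sec:related}

For quasi-linear utilities, Aragones~\cite{Ara95} computed EF allocations in polynomial time, and Gal et al.~\cite{GMPZ17} optimized over them by linear programming. Procaccia, Velez and Yu~\cite{PVY18} added one budget per agent. They used the invariant components of the envy graph~\cite{AES14} to select one assignment that is best for the budgets. Gangam et al.~\cite{GTV25}, the work closest to ours, carried this over to room-specific budgets and added rent bounds. Lemma~\ref{lem:assignment} is their selection step, recast as a bottleneck matching.

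Beyond quasi-linearity, the lattice structure of equilibria is due to Demange and Gale~\cite{DG85}. Arunachaleswaran, Barman and Rathi~\cite{ABR19} gave a fully polynomial approximation scheme for rent division with piecewise-linear utilities, and an exact algorithm for a constant number of slopes. Velez~\cite{Vel20} computed maximin allocations in the latter setting. His motivation was \emph{soft budgets}, above which rent hurts more. Our Algorithm~\ref{alg:least} borrows from~\cite{ABR19} the quasi-linear start, the walk through polytopes, and the product of slopes as a potential; choosing an assignment by this product goes back to~\cite{Alk89}. What we add is a rule for the step that never passes a rent vector satisfying the budgets.

As in~\cite{PVY18,GTV25}, an agent in our model can envy a room that she cannot afford. A budget is therefore not the same as a steep drop in utility, which would remove that envy. For this reason our problem is not covered by~\cite{ABR19} or by the equilibrium algorithms of~\cite{DHW15,BEF24}. Notions that disregard unaffordable options are studied by Airiau et al.~\cite{AGGLW23} for rent division and by Batziou et al.~\cite{BBF22} for assignment markets. The latter prove that welfare maximization over stable outcomes is NP-hard.

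Our reduction follows the classical reduction from \textsc{Clique} to partially ordered knapsack~\cite{JN83}. Guessing the large steps is the usual partial enumeration, which Gourv\`es et al.~\cite{GMT16} apply to subset sum with precedence constraints. The random ordering in Lemma~\ref{lem:search} is a technique of Chan~\cite{Cha99}.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Rent Division Problem}

The agents $\calA$ and the rooms $\calR$ are both indexed by $1,\dots,n$, with $n\ge2$. If agent $i$ pays $x$ for room $j$, her utility is
\[
U_{ij}(x)=v_{ij}-c_{ij}(x).
\]
A \emph{cost function}, such as $c_{ij}$, is always a continuous, strictly increasing map $\mathbb{R}\to\mathbb{R}$ with finitely many linear pieces, given as a sorted list. All data are rational. An \emph{allocation} $(\sigma,r)$ consists of an \emph{assignment}, which is a bijection $\sigma:\calA\to\calR$, and a rent vector $r\in\mathbb{R}^n$. We compare vectors coordinatewise, and write $\vee$ and $\wedge$ for their coordinatewise maximum and minimum.

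Let $Y_i(r)=\max_j U_{ij}(r_j)$. A pair $(i,j)$ is \emph{tight} at $r$ if $U_{ij}(r_j)=Y_i(r)$. The allocation $(\sigma,r)$ is \emph{envy-free} if all pairs of $\sigma$ are tight at $r$. Agent $i$ then has utility $Y_i(r)$, which does not depend on $\sigma$. We need the following decomposition lemma.

\begin{lemma}[\cite{DG85,ADG91}]
\label{lem:decomp}
Let $(\sigma,q)$ and $(\tau,r)$ be EF. Put $S=\{j: r_j>q_j\}$ and $A=\{i: Y_i(r)<Y_i(q)\}$. Then $\sigma(A)=\tau(A)=S$.
\end{lemma}

\begin{proof}
If $\tau(i)\in S$, then $Y_i(q)\ge U_{i\tau(i)}(q_{\tau(i)})>Y_i(r)$, so $i\in A$. If $i\in A$, then $U_{i\sigma(i)}(q_{\sigma(i)})>Y_i(r)\ge U_{i\sigma(i)}(r_{\sigma(i)})$, so $\sigma(i)\in S$. Thus $\tau^{-1}(S)\subseteq A\subseteq\sigma^{-1}(S)$, and the two outer sets have equal size.
\end{proof}

\subsection{Welfare-maximizing assignments}

Utilities are \emph{quasi-linear} if $U_{ij}(x)=w_{ij}-x$. In that case an assignment is \emph{welfare-maximizing} if it maximizes $\sum_i w_{i\sigma(i)}$. Such an assignment forms an EF allocation with the optimal dual prices of the assignment problem. We use the standard welfare theorems (see~\cite{GMPZ17,GTV25}) in the following form.

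\begin{theorem}
\label{thm:welfare}
Let utilities be quasi-linear and let $(\sigma,p)$ be EF. Then $(\tau,p)$ is EF if and only if $\tau$ is welfare-maximizing.
\end{theorem}

\subsection{Envy Graph}

\begin{definition}
The \emph{envy graph} $G_E(\sigma,r)$ of an EF allocation has the rooms as vertices. It has an edge $\sigma(i)\to j$ for every tight pair $(i,j)$ with $j\ne\sigma(i)$. A \emph{component} is a strongly connected component of this graph.
\end{definition}

\begin{observation}
\label{obs:cycles}
Let $(\sigma,r)$ be EF and $Z\subseteq\calR$. If $\tau$ matches $\sigma^{-1}(Z)$ onto $Z$ by tight pairs, then $\tau(i)$ and $\sigma(i)$ lie in the same component for every $i\in\sigma^{-1}(Z)$. Indeed, every nontrivial cycle of the permutation $\sigma(i)\mapsto\tau(i)$ is a cycle of $G_E(\sigma,r)$.
\end{observation}

\subsection{Model}
\label{sec:model}

An instance $I$ specifies the utilities, a total rent $R$, budgets $b_{ij}$, and rent bounds $l_j$ and $u_j$. Budgets and bounds may be infinite. An allocation is \emph{feasible} if it is EF and
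\[
r_{\sigma(i)}\le b_{i\sigma(i)}\quad(i\in\calA),\qquad l_j\le r_j\le u_j\quad(j\in\calR),\qquad \sum_j r_j=R.
\]
Among feasible allocations we consider the objectives of~\cite{GTV25}:
\begin{itemize}
\item \emph{Maximin}: the smallest utility is as large as possible.
\item \emph{Leximin}: the utilities, sorted increasingly, are lexicographically largest. This implies maximin.
\item \emph{Leximax}: the utilities, sorted decreasingly, are lexicographically smallest.
\item \emph{Minimum spread}: the largest utility minus the smallest (absolute spread), or the largest divided by the smallest (relative spread), is as small as possible. Relative spread is taken over the feasible allocations in which all utilities are positive, if there are any.
\end{itemize}

\begin{definition}
An instance is \emph{separable} if its utilities are given as $U_{ij}(x)=\alpha_i(w_{ij}-g_j(x))$, with weights $\alpha_i>0$ and cost functions $g_j$.
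\end{definition}

\begin{definition}
A \emph{cost table} $\Gamma=(\gamma_{ah})$ is a finite array of cost functions, indexed by agent types $a$ and room types $h$. In an \emph{instance over $\Gamma$}, every agent and room is given a type, and $c_{ij}$ is the corresponding entry of $\Gamma$. The remaining data are arbitrary. The table is \emph{separable} if there are weights $\alpha_a>0$ and cost functions $g_h$ such that each $\gamma_{ah}-\alpha_a g_h$ is constant.
\end{definition}

An instance over a separable table is separable, since the constants can be moved into the valuations. The model of~\cite{GTV25} is the table whose only entry is $\gamma(x)=x$. By an \emph{operation} we mean an arithmetic operation or a comparison.

\section{Envy-free allocation with separable utilities}
\label{sec:separable}

Throughout this section the instance is separable. Let $k$ be the number of distinct weights, and let $L$ be $n^2$ plus the total number of pieces of $g_1,\dots,g_n$.

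\begin{theorem}
\label{thm:separable}
For a separable instance, one can decide feasibility and optimize any objective of Section~\ref{sec:model} using
\begin{enumerate}
\item an optimal primal and dual solution of the assignment problem with weights $w_{ij}$,
\item $O(\log n)$ maximum matchings in unweighted bipartite graphs on $2n$ vertices, and
\item $O(kn^2+L\log L)$ further operations.
\end{enumerate}
A randomized version, which is always correct, replaces the last bound by $O(L\log^2L)$ in expectation.
\end{theorem}

\subsection{Choosing the assignment}

Call $p_j=g_j(r_j)$ the \emph{price} of room $j$. In terms of prices, envy-freeness is that of the quasi-linear instance with valuations $w_{ij}$. Let $(\sigma^0,p^0)$ be an EF allocation of that instance, and define the \emph{slack} of a pair $(i,j)$ as $g_j(b_{ij})-p^0_j$. For each component $C$ of $G_E(\sigma^0,p^0)$, match the occupants of $C$ onto $C$ by pairs that are tight at $p^0$, so that the smallest slack is as large as possible. Let $\sigma^*$ be the union of these matchings.

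We find $\sigma^*$ by sorting the slacks and running a binary search for the threshold of each component. The components are disjoint, so one maximum matching performs a step of all the searches. This takes $O(\log n)$ matchings and $O(L\log L)$ other operations.

\begin{lemma}
\label{lem:assignment}
If $(\tau,r)$ is feasible, then $(\sigma^*,r)$ is feasible and gives each agent the same utility.
\end{lemma}

\begin{proof}
Let $p$ be the prices of $r$. By Theorem~\ref{thm:welfare}, the assignments $\sigma^0$, $\sigma^*$ and $\tau$ are welfare-maximizing, so each is EF at both $p^0$ and $p$. It remains to check the budgets. For an edge $h\to j$ of $G_E(\sigma^0,p^0)$, envy-freeness of $(\sigma^0,p)$ gives $p_j-p^0_j\ge p_h-p^0_h$. Hence $p-p^0$ equals a constant $\theta_C$ on each component $C$. A pair $(i,j)$ with $j\in C$ is within budget at $r$ exactly when its slack is at least $\theta_C$. By Observation~\ref{obs:cycles}, the restriction of $\tau$ to $C$ was a candidate when $\sigma^*$ was chosen. Its slacks are at least $\theta_C$, so the same holds for $\sigma^*$.
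\end{proof}

\subsection{Envy-free rents for leximin and leximax utility}

Rename the rooms so that $\sigma^*$ is the identity. We use the variables $x_i=w_{ii}-g_i(r_i)$, so agent $i$ has utility $\alpha_ix_i$. With $e_{ij}=w_{ij}-w_{jj}$, envy-freeness says that $x$ lies in
\[
E=\{x\in\mathbb{R}^n: x_i\ge x_j+e_{ij}\text{ for all }i,j\}.
\]
The total rent is correct if and only if $\Phi(x)=0$, where
\[
\Phi(x)=R-\sum_i g_i^{-1}(w_{ii}-x_i).
\]
This function is continuous and strictly increasing in each coordinate. The budgets and rent bounds become $\underline{x}\le x\le\overline{x}$, and we may take these limits to be finite. To see this, let $D=\max w_{ij}-\min w_{ij}$. Any two prices of an EF allocation differ by at most $D$. Some rent is at most $R/n$ and some rent is at least $R/n$, so all feasible prices lie between $\min_j g_j(R/n)-D$ and $\max_j g_j(R/n)+D$.

Let $d_{ij}$ be the largest $e$-weight of a path from $i$ to $j$ in the complete digraph, with $d_{ii}=0$. The prices $p^0$ give a point $x^0\in E$, so no cycle has positive weight. Define
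\[
\up{y}_i=\max_j\,(y_j+d_{ij}),\qquad \dn{y}_j=\min_i\,(y_i-d_{ij}).
\]
By the triangle inequality for $d$, the vector $\up{y}$ is the least point of $E$ above $y$, and $\dn{y}$ is the greatest point of $E$ below $y$. Under the non-negative edge lengths $x^0_i-x^0_j-e_{ij}$, the distance from $i$ to $j$ is $x^0_i-x^0_j-d_{ij}$. One run of Dijkstra's algorithm with initial labels therefore computes $\up{y}$, $\dn{y}$ or a row of $d$ in $O(n^2)$ operations.

Put $x^-=\up{\underline{x}}$ and $x^+=\dn{\overline{x}}$. The feasible points form the set
\[
F=\{x\in E: x^-\le x\le x^+,\ \Phi(x)=0\}.
\]
Since $E$ is convex, the intermediate value theorem shows that
\begin{equation}
\label{eq:feasible}
F\ne\varnothing\iff x^-\le x^+\ \text{ and }\ \Phi(x^-)\le0\le\Phi(x^+).
\end{equation}
Whenever $x\le x'$ and $\Phi(x)\le0\le\Phi(x')$, we can find a zero of $\Phi$ on the segment from $x$ to $x'$ in $O(L\log L)$ operations, by binary search over its at most $L$ breakpoints.

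For the leximin objective, we promise each agent utility $t$, or as much of it as $x^+$ allows, and then remove envy by the smallest possible increase:
\[
x(t)=\up{y(t)},\qquad y_j(t)=\max\{x^-_j,\ \min\{t/\alpha_j,\ x^+_j\}\}.
\]
If $x^-\le x^+$, this path is continuous and nondecreasing. It equals $x^-$ at $t_0=\min_j\alpha_jx_j^-$ and $x^+$ at $\max_j\alpha_jx^+_j$.

\begin{lemma}
\label{lem:leximin}
If $F\ne\varnothing$ and $\Phi(x(t))=0$, then $x(t)$ is the unique leximin point of $F$.
\end{lemma}

\begin{proof}
Clearly $x(t)\in F$. Let $z$ be another point of $F$. If $z\ge y(t)$, then $z\ge x(t)$ and so $\Phi(z)>0$, which is false. As $z\ge x^-$, some $j$ therefore has $z_j<\min\{t/\alpha_j,x^+_j\}$. For every $i$,
\[
\min\{\alpha_iz_i,t\}\le\min\{\alpha_ix_i^+,t\}=\min\{\alpha_ix_i(t),t\},
\]
and the inequality is strict for $i=j$. Sort both truncated utility vectors increasingly. They remain ordered and distinct. Up to and including the first position where they differ, the entries for $z$ are below $t$. Hence the untruncated sorted vectors agree before that position, and $x(t)$ is better at it.
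\end{proof}

The next lemma locates the right $t$ without following the path through all its breakpoints.

\begin{lemma}$^\dagger$
\label{lem:search}
Let $y^0\in\mathbb{R}^n$ and $J\subseteq\{1,\dots,n\}$. Let $f(t)=\up{y}$, where $y_j=\max\{y^0_j,t/\alpha_j\}$ for $j\in J$ and $y_j=y^0_j$ otherwise. Let $Q$ be a predicate on $[t_1,t_2]$ that fails at $t_1$, holds at $t_2$, stays true once it is true, and can be tested in $O(L)$ operations. Then one can find $[t_1',t_2']\subseteq[t_1,t_2]$ on which $f$ is affine, such that $Q$ fails at $t_1'$ and holds at $t_2'$. This takes $O(kn^2+L\log L)$ operations, or $O(L\log^2L)$ in expectation with randomization.
\end{lemma}

\begin{algorithm}[ht]
\caption{Leximin allocation for a separable instance.}
\label{alg:leximin}
\textbf{Input:} A separable instance.\\
\textbf{Output:} A leximin feasible allocation, or ``infeasible''.
\begin{enumerate}
\item Compute $\sigma^*$, $x^-$ and $x^+$. If the condition in \eqref{eq:feasible} fails, \textbf{return} ``infeasible''.
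\item If $\Phi(x^-)=0$, \textbf{return} $\sigma^*$ with the rents of $x^-$.
\item Let $Q(t)$ be the predicate $\Phi(x(t))\ge0$. Sort $t_0$ and the numbers $\alpha_jx_j^+$. By binary search, find consecutive values $t_1<t_2$ such that $Q$ fails at $t_1$ and holds at $t_2$.
\item Apply Lemma~\ref{lem:search} with $J=\{j:\alpha_jx^+_j\ge t_2\}$, where $y^0$ equals $x^-$ on $J$ and $x^+$ elsewhere.
\item Find a zero $x$ of $\Phi$ on the segment from $x(t_1')$ to $x(t_2')$. \textbf{Return} $\sigma^*$ with the rents of $x$.
\end{enumerate}
\end{algorithm}

In Step 4 of Algorithm~\ref{alg:leximin}, every $j\notin J$ has $\alpha_jx_j^+\le t_1$, so $f(t)=x(t)$ on $[t_1,t_2]$. The segment in Step 5 is thus part of the path, and Lemma~\ref{lem:leximin} shows that the output is leximin.

About $\Phi$ we used only that it is a sum of strictly increasing piecewise-linear functions of the single coordinates. The substitution $x\mapsto-x$ transposes $e$, exchanges the two limits and replaces $\Phi(x)$ by $-\Phi(-x)$. It gives a problem of the same form, so the algorithm also finds the leximax point.

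\subsection{Envy-free rents with minimum spread}

Assume $F\ne\varnothing$. Let $t^*$ be the smallest utility at the leximin point and $T^*$ the largest utility at the leximax point. Write $t/\alpha$ for the vector $(t/\alpha_j)_j$, and define
\[
f(t)=\up{x^-\vee t/\alpha},\qquad G(t)=\max\{T^*,\ \max_i\alpha_if_i(t)\}.
\]

\begin{lemma}
\label{lem:window}
Some point of $F$ has all utilities in $[t,T]$ if and only if $t\le t^*$ and $T\ge G(t)$. In that case such a point can be found in $O(L\log L)$ operations.
\end{lemma}

\begin{proof}
If $z$ is such a point, then $t\le t^*$, $T\ge T^*$ and $z\ge f(t)$, so the conditions are necessary. Conversely, assume that they hold, and let $z=\dn{x^+\wedge T/\alpha}$. The leximin point lies above $f(t)$, so $f(t)\le x^+$ and $\Phi(f(t))\le0$. The leximax point lies below $z$, so $\Phi(z)\ge0$. Finally $f(t)\in E$ and $f(t)\le x^+\wedge T/\alpha$, so $f(t)\le z$. A zero of $\Phi$ on the segment from $f(t)$ to $z$ is the required point.
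\end{proof}

Minimizing the spread is therefore a problem in the single variable $t$.

\begin{lemma}$^\dagger$
\label{lem:spread}
Within the bounds of Lemma~\ref{lem:search}, one can minimize $G(t)-t$ over $t\le t^*$ and, if $t^*>0$, minimize $G(t)/t$ over $0<t\le t^*$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:separable}]
By Lemma~\ref{lem:assignment} it suffices to optimize over $F$. Algorithm~\ref{alg:leximin} and its mirror image settle feasibility, maximin, leximin and leximax. Each test of $Q$ takes $O(L)$ operations, which gives the stated bounds. Lemmas~\ref{lem:window} and~\ref{lem:spread} settle both spreads. If $t^*\le0$, no feasible allocation has only positive utilities.
\end{proof}

\begin{corollary}$^\dagger$
\label{cor:time}
Separable instances can be solved, for every objective, by a strongly polynomial algorithm with $O(n^3+L\log L)$ operations. Quasi-linear instances whose valuations are integers of absolute value $n^{O(1)}$ can be solved deterministically with $n^{2+o(1)}$ operations, and every deterministic algorithm for them needs $\Omega(n^2)$ steps.
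\end{corollary}

\section{Envy-free allocation with non-separable utilities}
\label{sec:hard}

Lemma~\ref{lem:assignment} can fail as soon as one agent has a soft budget.

\begin{example}[A gap in the attainable totals]
\label{ex:gap}
There are two rooms and no rent bounds. Agent 1 has cost $x$, valuations $(8,4)$ and budget $8$. Agent 2 has cost $c(x)=x+\max\{0,x-5\}$, valuations $(11,4)$ and budget $7$.

If agent 1 takes room 1, we need $r_1\le8$, $r_1-r_2\le4$ and $c(r_1)-c(r_2)\ge7$. The only solution is $r=(8,4)$. If agent 2 takes room 1, we need $r_1\le7$ and $r_1-r_2\ge4$, and $r=(7-\theta,3-\theta)$ works for every $\theta\ge0$. So the instance is feasible exactly when $R\le10$ or $R=12$.
\end{example}

The example works because the agents trade off the two rents at different rates. Every non-separable table has two types of agent that do so.

\begin{lemma}
\label{lem:crossing}
Let $\Gamma$ be non-separable. There are agent types $a,a'$, room types $h_1,h_2$ (possibly equal), and rationals $\rho_1,\rho_2$ and $0<\delta\le\min\{1,\rho_1-\rho_2\}$ with the following property. For $j=1,2$, the functions $\gamma_{ah_j}$ and $\gamma_{a'h_j}$ are affine on $[\rho_j-\delta,\rho_j+\delta]$, with slopes $\lambda_j$ and $\lambda_j'$, and
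\[
\kappa:=\lambda_1/\lambda_2\ <\ \kappa':=\lambda_1'/\lambda_2'.
\]
\end{lemma}

\begin{proof}
Fix a type $a'$. For each type $a$, consider the ratio of the slopes of $\gamma_{ah}$ and $\gamma_{a'h}$ at a point $\rho$ that is not a breakpoint. If this ratio depended only on $a$, the table would be separable with $g_h=\gamma_{a'h}$. So for some $a$ it takes different values at two pairs $(h_1,\rho_1)$ and $(h_2,\rho_2)$, which means $\kappa\ne\kappa'$. The ratio is locally constant, so we may take $\rho_1$ and $\rho_2$ rational and distinct. Number them so that $\rho_1>\rho_2$, exchange $a$ and $a'$ if necessary, and choose $\delta$ small.
\end{proof}

Call an allocation \emph{$\eta$-feasible} if every agent $i$ has utility at least $Y_i(r)-\eta$ and every other constraint holds up to an additive error $\eta$.

\begin{theorem}$^\dagger$
\label{thm:hard}
For every non-separable table $\Gamma$, feasibility of instances over $\Gamma$ is strongly NP-complete. Moreover, there is a constant $\zeta>0$, depending on $\Gamma$, such that it is NP-hard to distinguish feasible instances from instances with no $(\zeta/n^3)$-feasible allocation. Both statements hold without rent bounds and with budgets that do not depend on the room.
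\end{theorem}

The proof uses small copies of Example~\ref{ex:gap} as switches, one for each vertex and each edge of a graph. Envy allows an edge to be switched on only if its endpoints are. The total rent fixes how many switches of each kind are on. One more switch has a gap too wide to be crossed, and the envy of one of its agents takes the place of lower bounds on the rents.

\section{Envy-free allocation with approximate total rent}
\label{sec:ptas}

We now allow arbitrary cost functions. Let $s$ be the number of distinct slopes that occur among them, and let $|I|$ be the encoding length of the instance. For a fixed table, $s$ is a constant.

\begin{theorem}
\label{thm:ptas}
Let $I$ have finite lower bounds, let $\Delta=R-\sum_jl_j$, and let $0<\eps\le1$. There is an algorithm with running time $n^{O(s)}(n/\eps)^{O(1/\eps)}|I|^{O(1)}$ that either correctly reports that $I$ is infeasible, or returns an EF allocation that satisfies all budgets and rent bounds and has
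\[
R-\eps\Delta\le\sum_jr_j\le R.
\]
If $I$ is feasible, every utility in the returned allocation is at least the maximin value of $I$.
\end{theorem}

\subsection{The least envy-free rents that meet the constraints}

We first drop the total rent. Let $l$ and $u$ be finite, and suppose each pair has a closed interval $B_{ij}\subseteq[l_j,u_j]$, possibly empty. The pair is \emph{permitted} at $r$ if $r_j\in B_{ij}$. Let $\Lambda$ be the set of rent vectors at which some assignment consists of tight, permitted pairs. Membership in $\Lambda$ is a matching problem. As Example~\ref{ex:gap} shows, $\Lambda$ can be disconnected.

\begin{lemma}
\label{lem:join}
If $q,r\in\Lambda$, then $q\vee r\in\Lambda$.
\end{lemma}

\begin{proof}
Let $\sigma$ and $\tau$ be the assignments for $q$ and $r$, and take $A$ and $S$ from Lemma~\ref{lem:decomp}. Using $\tau$ on $A$ and $\sigma$ elsewhere gives an assignment. At $q\vee r$, every agent has the room and the rent that she had in one of the two allocations, and no room is cheaper than it was there. So her pair is tight and permitted.
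\end{proof}

For an EF allocation $(\sigma,q)$, call a set $K$ of rooms \emph{good at $q$} if $\sigma^{-1}(K)$ can be matched onto $K$ by pairs that are tight and permitted at $q$. Otherwise call it \emph{bad}. By Observation~\ref{obs:cycles}, $q\in\Lambda$ if and only if all components of $G_E(\sigma,q)$ are good.

\begin{lemma}
\label{lem:contact}
Let $(\sigma,q)$ be EF, let $r\in\Lambda$ satisfy $q\le r$, and put $Z=\{j:q_j=r_j\}$. Then no edge of $G_E(\sigma,q)$ enters $Z$ from outside, and every component that meets $Z$ is good at $q$.
\end{lemma}

\begin{proof}
Let $\tau$ be the assignment for $r$, and take $A$ and $S=\calR\setminus Z$ from Lemma~\ref{lem:decomp}. For $i\in A$ and $j\in Z$ we have $U_{ij}(q_j)=U_{ij}(r_j)\le Y_i(r)<Y_i(q)$. So no edge enters $Z$, and $Z$ is a union of components. For $i\notin A$ we have $Y_i(r)=Y_i(q)$ and $\tau(i)\in Z$, so $(i,\tau(i))$ is tight and permitted at $q$. Thus $\tau$ matches $\sigma^{-1}(Z)$ onto $Z$ by such pairs. By Observation~\ref{obs:cycles} it does so within each component.
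\end{proof}

Algorithm~\ref{alg:least} raises an EF rent vector $q$ while keeping it below all of $\Lambda$. By Lemma~\ref{lem:contact} the rents of a bad component have to rise. The difficulty is that the component may then fall apart, and some of its parts may be good and must not be pushed further. We therefore split it in advance into \emph{blocks} that stay together during the step, and push one bad block. The \emph{critical values} of room $j$ are $u_j+1$, the breakpoints of the functions $c_{ij}$, and the endpoints of the intervals $B_{ij}$.

\begin{algorithm}[ht]
\caption{Least rent vector in $\Lambda$.}
\label{alg:least}
\textbf{Input:} Utilities, finite bounds $l,u$, and intervals $B_{ij}\subseteq[l_j,u_j]$.\\
\textbf{Output:} The least point of $\Lambda$, or ``empty''.
\begin{enumerate}
\item Replace each $c_{ij}$ to the left of $l_j$ by its continuous extension of slope $1$. Compute an EF allocation with rents $q\le l$.
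\item \textbf{While} $q\le u$ \textbf{do:}
\begin{enumerate}
\item If $q\in\Lambda$, \textbf{return} $q$.
\item For each room $j$, let $\beta_j$ be its least critical value greater than $q_j$. Let $\lambda_{ij}$ be the slope of $c_{ij}$ on $[q_j,\beta_j]$.
\item Among the assignments that are EF at $q$, choose $\sigma$ to minimize $\prod_i\lambda_{i\sigma(i)}$.
\item Let $\Pi=\{z:q\le z\le\beta,\ (\sigma,z)\text{ is EF}\}$, and let $m$ be its greatest point.
\item Form the graph of the edges that lie in $G_E(\sigma,z)$ for all $z\in\Pi$. Its strongly connected components are the \emph{blocks}.
\item Choose a component $C$ of $G_E(\sigma,q)$ and a block $K\subseteq C$, both bad at $q$, and a room $j\in K$.
\item Replace $q$ by the least point $z\in\Pi$ with $z_j=m_j$.
\end{enumerate}
\item \textbf{Return} ``empty''.
\end{enumerate}
\end{algorithm}

\begin{theorem}$^\dagger$
\label{thm:least}
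Algorithm~\ref{alg:least} returns the least point of $\Lambda$ if $\Lambda\ne\varnothing$, and ``empty'' otherwise. Its running time is $n^{O(s)}$ times a polynomial in the length of its input.
\end{theorem}

\subsection{Envy-free rents that approach the total}

If $\Delta\le0$, the only candidate is $r=l$, which can be checked directly. So let $\Delta>0$. We may replace $u_j$ by $\min\{u_j,l_j+\Delta\}$, as this loses no feasible allocation. For a utility floor $t$, define $\Lambda$ by the closed intervals
\[
B_{ij}=\{x\in[l_j,u_j]: x\le b_{ij},\ U_{ij}(x)\ge t\}.
\]
An additional lower bound on one rent only shrinks some of these intervals, so Algorithm~\ref{alg:least} computes all the least points that Algorithm~\ref{alg:ptas} asks for.

\begin{algorithm}[ht]
\caption{Approximating the total rent for a utility floor $t$.}
\label{alg:ptas}
\textbf{Input:} An instance with finite lower bounds and $\Delta>0$, and numbers $\eps$ and $t$.\\
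\textbf{Output:} A point of $\Lambda$ with total in $[R-\eps\Delta,R]$, or ``fail''.
\begin{enumerate}
\item Compute the least point $r^0$ of $\Lambda$. If $\Lambda$ is empty, \textbf{return} ``fail''.
\item For each room $j$ and each integer $0\le a\le n/\eps$, compute the least point of $\{r\in\Lambda:r_j\ge l_j+a\eps\Delta/n\}$, if this set is nonempty. Let $P$ be the set of these points.
\item For $S\subseteq P$, write $r(S)$ for the coordinatewise maximum of $S\cup\{r^0\}$, and $H(S)=\sum_jr(S)_j$.
\item \textbf{For each} $S\subseteq P$ with $|S|\le1/\eps$:
\begin{enumerate}
\item List the points $y\in P$ with $H(S\cup\{y\})-H(S)\le\eps\Delta$.
\item Start with $S'=S$ and add the listed points one at a time. If $R-\eps\Delta\le H(S')\le R$ at any stage, including the start, \textbf{return} $r(S')$.
\end{enumerate}
\item \textbf{Return} ``fail''.
\end{enumerate}
\end{algorithm}

\begin{lemma}
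\label{lem:enumerate}
Every vector returned by Algorithm~\ref{alg:ptas} lies in $\Lambda$. If some $r^*\in\Lambda$ has total $R$, the algorithm does not fail.
\end{lemma}

\begin{proof}
The first claim is Lemma~\ref{lem:join}. For the second, let $P^*=\{y\in P:y\le r^*\}$. For each room $j$, round $r^*_j$ down to the grid of Step 2. The least point for that grid value belongs to $P^*$. Hence $R-\eps\Delta\le H(P^*)\le R$.

Starting from $S=\varnothing$, add points of $P^*$ as long as one of them raises $H$ by more than $\eps\Delta$. Since $H$ stays in $[R-\Delta,R]$, this ends with $|S|\le1/\eps$. For this $S$, the list in Step 4(a) contains $P^*$. So the values $H(S')$ begin at most at $R$ and end at least at $R-\eps\Delta$. Adding $y$ raises $H$ by $\sum_j\max\{0,y_j-r(S')_j\}$, and this amount can only shrink as $S'$ grows. Every step is thus at most $\eps\Delta$, and the first value that reaches $R-\eps\Delta$ is at most $R$.
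\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ptas}]
Suppose that $I$ is feasible, with maximin value $t^*$. By Lemma~\ref{lem:enumerate}, Algorithm~\ref{alg:ptas} succeeds for every $t\le t^*$. Fix the assignment of an optimal allocation and, for each room, the interval between consecutive breakpoints that contains its rent. Then $t^*$ is the optimum of a linear program of polynomial size. So we can compute $N=|I|^{O(1)}$ such that the numerator and denominator of $t^*$ are at most $2^N$ in absolute value.

Run Algorithm~\ref{alg:ptas} with $t_1=-2^N$, and report infeasibility if it fails. Otherwise put $t_2=2^N+1$ and bisect: the midpoint replaces $t_1$ if the run at it succeeds, and $t_2$ if it fails. The run at $t_1$ is always successful, and $t^*<t_2$ if $I$ is feasible. Stop when $t_2-t_1<2^{-2N}$. At most one fraction with denominator at most $2^N$ now lies in $[t_1,t_2]$. If there is one, find it by continued fractions and run the algorithm for it too. If $I$ is feasible, then $t^*\le t_1$ or $t^*$ is this fraction. The successful run with the largest floor therefore gives the required rents, and a matching of tight, permitted pairs gives the assignment.

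There are $O(N)$ runs. Each calls Algorithm~\ref{alg:least} $O(n^2/\eps)$ times and examines $(n/\eps)^{O(1/\eps)}$ sets.
\end{proof}

\section{Envy-free allocation over a fixed cost table}
\label{sec:main}

\begin{theorem}
\label{thm:main}
Fix a cost table $\Gamma$, and consider rent division over $\Gamma$ with room-specific budgets and rent bounds.
\begin{enumerate}
\item If $\Gamma$ is separable, then feasibility and all objectives of Section~\ref{sec:model} can be solved exactly by a strongly polynomial algorithm with $O(n^3)$ operations.
\item If $\Gamma$ is not separable, then feasibility is strongly NP-complete, even with one budget per agent and no rent bounds. For instances with finite lower bounds, the guarantee of Theorem~\ref{thm:ptas} can be achieved in polynomial time for every fixed $\eps>0$. It cannot be achieved in time polynomial in $|I|$ and $1/\eps$ unless $\mathrm{P}=\mathrm{NP}$.
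\end{enumerate}
\end{theorem}

\begin{proof}
For a fixed table $s=O(1)$, and $L=O(n^2)$ in the separable case. So everything but the last sentence follows from Corollary~\ref{cor:time} and Theorems~\ref{thm:hard} and~\ref{thm:ptas}.

For the last sentence, take the instances built in the proof of Theorem~\ref{thm:hard}. Give the two rooms of each gadget the lower bounds $\rho_1-\delta$ and $\rho_2-\delta$. The allocation constructed from a clique satisfies them, and $\Delta\le n$. With $\eps=\zeta/n^4$, any allocation returned is $(\zeta/n^3)$-feasible. Hence an allocation is returned if and only if the clique exists.
\end{proof}

\appendix

\section{Omitted Proofs}
\label{app:proofs}

\subsection{Separable utilities}

\begin{proof}[Proof of Lemma~\ref{lem:search}]
The function $f_i$ is the upper envelope of the constant $\up{y^0}_i$ and the lines $t/\alpha_j+d_{ij}$ with $j\in J$. It is convex and has at most $k$ breakpoints.

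For each distinct weight $\alpha$ that occurs in $J$, one run of Dijkstra's algorithm gives $\max\{d_{ij}:j\in J,\ \alpha_j=\alpha\}$ for all $i$. We then form all the envelopes and sort their breakpoints in $O(n^2\log n)$ operations. A binary search with $O(\log n)$ tests of $Q$ completes the deterministic algorithm.

For the randomized algorithm, consider $t_1$, $t_2$ and the breakpoints of $f_i$ between them. Let $a_i$ be the last of these points at which $Q$ fails, and $a_i'$ the first at which it holds. Visit the indices $i$ in uniformly random order. Maintain the intersection $[t_1',t_2']$ of $[t_1,t_2]$ with the intervals $[a_i,a_i']$ visited so far, and store the vector $f$ at its endpoints and its midpoint. Then $Q$ always fails at $t_1'$ and holds at $t_2'$.

For the next index $i$, monotonicity of $Q$ gives $a_i<t_2'$ and $t_1'<a_i'$. So $[t_1',t_2']\subseteq[a_i,a_i']$ if and only if $f_i$ is affine on $[t_1',t_2']$. By convexity, the three stored values decide this in $O(1)$ operations. If $f_i$ is not affine there, compute row $i$ of $d$, form the envelope $f_i$, find $a_i$ and $a_i'$ by binary search, and update the stored data. This costs $O(L\log n)$ operations.

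The index in position $h$ causes an update only if it is the unique maximizer of $a_i$, or the unique minimizer of $a_i'$, among the first $h$ indices. This has probability at most $2/h$. The expected number of updates is therefore $O(\log n)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:spread}]
The function $G$ is convex, nondecreasing and piecewise linear. We obtain $G(t)$ and its right derivative $G'(t)$ in $O(n^2)$ operations, by running Dijkstra's algorithm on lexicographically ordered pairs of a value and a slope.

For the absolute spread, $G$ is constant on $(-\infty,t_0]$, so it suffices to search $[t_0,t^*]$. Let $Q(t)$ be the predicate $G'(t)\ge1$. If $Q(t_0)$ holds, then $t_0$ is optimal. If $Q(t^*)$ fails, then $t^*$ is optimal. Otherwise apply Lemma~\ref{lem:search} with $y^0=x^-$ and $J=\{1,\dots,n\}$. The objective decreases up to $t_1'$ and does not decrease after $t_2'$. Between them, $G$ is the upper envelope of $n+1$ known lines. We form this envelope and take the best of its breakpoints and endpoints.

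For the relative spread, note that $T^*\ge t^*$. Otherwise the leximax point would lie strictly below the leximin point, although $\Phi$ vanishes at both. So $G(0)>0$, and $G(t)/t\to\infty$ as $t\downarrow0$. The right derivative of $G(t)/t$ has the sign of $tG'(t)-G(t)$. This expression is negative at $0$, constant on each piece of $G$, and jumps upward at positive breakpoints. We can thus proceed as before on $[0,t^*]$, with the predicate $tG'(t)\ge G(t)$. Since $G(t)/t$ is monotone on each piece, the minimum is attained at a positive breakpoint or endpoint.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:time}]
The Hungarian method gives a primal and a dual solution in $O(n^3)$ operations, and the Hopcroft--Karp algorithm finds a maximum matching in $O(n^{2.5})$; see~\cite{Sch03}. As $k\le n$, Theorem~\ref{thm:separable} gives the first bound. Apart from matchings and shortest paths, the algorithm consists of a constant number of searches. Each search evaluates sums of polynomially many terms at intersection points of lines that are determined before it starts. So all numbers have polynomial encoding length.

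For the second bound we use two deterministic algorithms for graphs with $m$ edges and polynomially bounded integer data. A minimum-cost flow can be computed in time $m^{1+o(1)}$~\cite[Theorem~1.1]{BCK23}. Shortest paths with negative lengths can be computed in time $m\log^{O(1)}m$~\cite[Theorem~1.1]{HJS25}. The first gives all the matchings, including a welfare-maximizing $\sigma^0$. The second gives $p^0$ as a solution of the difference constraints $p_{\sigma^0(i)}-p_j\le w_{i\sigma^0(i)}-w_{ij}$. The remaining work is $O(n^2\log n)$, since $k=1$.

For the lower bound, run an algorithm on zero valuations with no budgets or bounds, and let $\sigma$ be its assignment. If it did not read some valuation outside $\sigma$, change that valuation to $1$. The output stays the same, but $\sigma$ is no longer welfare-maximizing and so cannot be EF.
\end{proof}

\subsection{Hardness}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
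Once we guess the assignment and, for each room, the interval between consecutive breakpoints that contains its rent, feasibility is a linear program. So the problem is in NP. For hardness we use the notation of Lemma~\ref{lem:crossing}. Constants hidden in $O(\cdot)$ depend only on $\Gamma$.

\textbf{Construction.} Take a graph with vertex set $V$ and $m$ edges, in which we seek a clique of size $q$. We may assume $2\le q\le|V|$ and $\binom q2\le m$. There is a gadget for each vertex $v$ and each edge $e$, and one more gadget $0$, the \emph{anchor}. Put
\[
n=2(|V|+m+1),\qquad K=q(m+1)+\binom q2,\qquad \omega=\frac{\delta}{2(1+\kappa)n^2}.
\]
The \emph{sizes} of the gadgets are $\omega_e=\omega$, $\omega_v=(m+1)\omega$ and $\omega_0=(K+1)\omega$. Since $K+1\le n^2$, every gadget $z$ has $(1+\kappa)\omega_z\le\delta/2$.

Gadget $z$ has rooms $z_1,z_2$ of types $h_1,h_2$. It has an agent $A_z$ of type $a$ with budget $\rho_1$, and an agent $A'_z$ of type $a'$ with budget $\rho_1-\omega_z$. The total rent is
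\[
R=\frac n2(\rho_1+\rho_2)-(1+\kappa)K\omega.
\]
We say that agent $i$ \emph{lists} room $j$ at $\rho$ if we set $v_{ij}=c_{ij}(\rho)$, so that her utility for it is zero at rent $\rho$. The lists are as follows.
\begin{itemize}
\item Both agents of gadget $z$ list $z_1$ at $\rho_1$ and $z_2$ at $\rho_2$.
\item For each edge $e$ at a vertex $v$, agent $A_v$ lists $e_1$ at $\rho_1$.
\item For each $z\ne0$, agent $A_0$ lists $z_1$ at $\rho_1-\omega_z$ and $z_2$ at $\rho_2-\kappa\omega_z$.
\end{itemize}
The interval $W=[R-1-(n-1)(\rho_1+1),\ \rho_1+1]$ contains every rent of every $1$-feasible allocation. Its left endpoint is at most $\rho_2-n$, so it also contains all the rents named in the lists. Let $M=O(n)$ be an integer that bounds the absolute value of every entry of $\Gamma$ on $W$. Give all unlisted pairs the valuation $-3M-2$. For rents in $W$, listed pairs have utility at least $-2M$ and unlisted pairs at most $-2M-2$. (Adding $3M+2$ to every valuation would make them all non-negative without affecting envy.) All numbers have absolute value $O(n)$ and a common denominator $O(n^2)$.

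Call $d_{z,j}=\rho_j-r_{z_j}$ the \emph{discount} of room $z_j$. The total rent is $R$ exactly when the discounts add up to $(1+\kappa)K\omega$. Gadget $z$ is \emph{off} if $A_z$ has $z_1$ and $A'_z$ has $z_2$. It is \emph{on} if they have these rooms the other way round.

\textbf{A clique gives a feasible allocation.} Switch on the vertices and edges of the clique, with discounts $(\omega_z,\kappa\omega_z)$. Switch off all other gadgets, with discounts $(0,0)$. The total rent is $R$. The budgets hold because $\rho_2\le\rho_1-\delta$.

In a gadget that is off, both agents have utility $0$ for both rooms. In a gadget that is on, $A_z$ has utility $\lambda_1\omega_z$ for both rooms, and $A_z'$ prefers her own because $\lambda_1'\omega_z>\lambda_2'\kappa\omega_z$. So all agents have non-negative utility. If an edge $e$ at $v$ is off, then $e_1$ offers $A_v$ utility $0$. If $e$ is on, then so is $v$, and $e_1$ offers $\lambda_1\omega_e\le\lambda_1\omega_v$. No room offers $A_0$ positive utility, and nobody envies an unlisted room. Hence the allocation is EF.

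\textbf{A nearly feasible allocation gives a clique.} Take an $\eta$-feasible allocation with $\eta=\zeta/n^3$. Since $n\eta=O(\zeta\omega)$, we can choose the constant $\zeta\in(0,1]$ so that each $O(n\eta)$ term below is as small a fraction of $\omega$ as we need.

Every agent receives a room that she lists. The agents of an edge gadget list only its two rooms, so they fill them. The agents of a vertex gadget must then fill its rooms, and the agents of the anchor take the last two. So each gadget is on or off.

We next confine the rents to the affine pieces. The budgets give $d_{z,1}\ge-\eta$. Room $z_1$ therefore offers the occupant of $z_2$ utility at least $-O(\eta)$, and so her own utility is at least $-O(\eta)$. Her cost is increasing, and affine near $\rho_2$, so $d_{z,2}\ge-O(\eta)$. The discounts add up to at most $\delta/2+\eta$. Each is thus at most $\delta/2+O(n\eta)$, and all of them lie in $[-\delta,\delta]$.

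If $z$ is off, the envy constraints of its two agents give
\[
\kappa'd_{z,1}-O(\eta)\le d_{z,2}\le\kappa d_{z,1}+O(\eta).
\]
Since $\kappa<\kappa'$ and $d_{z,1}\ge-\eta$, both discounts are within $O(\eta)$ of $0$. If $z$ is on, the budget of $A'_z$ and the envy constraint of $A_z$ give
\[
d_{z,1}\ge\omega_z-\eta,\qquad d_{z,2}\ge\kappa\omega_z-O(\eta).
\]
If the anchor were on, the discounts would add up to at least $(1+\kappa)(K+1)\omega-O(n\eta)$, which is too much. So it is off, and $A_0$ has utility at most $O(\eta)$. Her envy constraints give $d_{z,1}\le\omega_z+O(\eta)$ and $d_{z,2}\le\kappa\omega_z+O(\eta)$ for all $z\ne0$.

It follows that the sizes of the gadgets that are on add up to $K\omega\pm O(n\eta)$. They are multiples of $\omega$, so they add up to exactly $K\omega$. The number of edges that are on and the number $\binom q2$ both lie in $\{0,\dots,m\}$. Division by $m+1$ with remainder shows that exactly $q$ vertices and $\binom q2$ edges are on.

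Finally, suppose that an edge $e$ is on and one of its endpoints $v$ is off. Then $A_v$ has utility at most $O(\eta)$, while $e_1$ offers her at least $\lambda_1(\omega-\eta)$. Her envy exceeds $\eta$, a contradiction. So the $q$ vertices span $\binom q2$ edges and form a clique.
\end{proof}

\subsection{The least rent vector}

\begin{proof}[Proof of Theorem~\ref{thm:least}]
Step 1 does not change $\Lambda$, because all its points lie above $l$. For rents below $l$ the modified utilities are quasi-linear, with valuations $U_{ij}(l_j)+l_j$. We take an EF allocation for these valuations and lower all rents equally until $q\le l$.

We show that $q$ always admits an EF assignment and satisfies $q\le r$ for all $r\in\Lambda$. Both possible answers of the algorithm are then correct. Consider one iteration, and rename the agents so that $\sigma$ is the identity.

\textbf{The iteration is well defined.} On the box $q\le z\le\beta$, agent $i$ does not envy room $h$ if and only if
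\begin{equation}
\label{eq:phi}
z_h\ge\varphi_{ih}(z_i),
\end{equation}
where $\varphi_{ih}$ is an affine function with slope $\lambda_{ii}/\lambda_{ih}>0$. Equality means that $i\to h$ is an edge of $G_E(\sigma,z)$. So $\Pi$ is a polytope that contains $q$ and is closed under $\vee$ and $\wedge$. The least and greatest points that we use therefore exist. Each component of $G_E(\sigma,q)$ is a disjoint union of blocks, and a disjoint union of good sets is good. As $q\notin\Lambda$, some component is bad, and it contains a bad block.

We also claim that $m_h>q_h$ for every room $h$. Give each edge $i\to h$ of $G_E(\sigma,q)$ the gain $\lambda_{ii}/\lambda_{ih}$. Moving the agents along a cycle gives another EF assignment. By the choice of $\sigma$, the gains on each cycle thus have product at most $1$. Let $\xi_h\ge1$ be the largest product of gains on a path that ends at $h$, the empty path included. Then $\xi_h\ge(\lambda_{ii}/\lambda_{ih})\xi_i$ on every edge. So $q+\mu\xi\in\Pi$ for all small $\mu>0$, which proves the claim.

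\textbf{The step passes no point of $\Lambda$.} For $\theta\in[q_j,m_j]$, let $z(\theta)$ be the least point of $\Pi$ with $z_j\ge\theta$. By convexity of $\Pi$, its $j$-th coordinate is $\theta$. The path $z(\theta)$ is nondecreasing, starts at $q$ and ends at the new rent vector. It is continuous, since each coordinate is the optimal value of a linear program with $\theta$ on the right-hand side.

Let $r\in\Lambda$, and let $\theta$ be the largest value with $z(\theta)\le r$. Suppose for a contradiction that $\theta<m_j$. Put $Z=\{h:z_h(\theta)=r_h\}$. Lemma~\ref{lem:contact} applies to $(\sigma,z(\theta))$ and $r$.

\emph{Case 1: $j\notin Z$.} For small $\mu>0$, let $y$ agree with $z(\theta)$ on $Z$ and with $z(\theta+\mu)$ elsewhere. Then $y\le r$. We check \eqref{eq:phi} for $y$. It holds if $i$ and $h$ are both in $Z$ or both outside. If $i\in Z$ and $h\notin Z$, it holds because $y_h\ge z_h(\theta)$. If $i\notin Z$ and $h\in Z$, it is strict at $z(\theta)$, as no edge enters $Z$, and so it holds for small $\mu$. Thus $y\in\Pi$ and $y_j=\theta+\mu$. It follows that $z(\theta+\mu)\le y\le r$, contrary to the choice of $\theta$.

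\emph{Case 2: $j\in Z$.} The component $K'$ of $j$ in $G_E(\sigma,z(\theta))$ is good at $z(\theta)$. Since $C$ is bad at $q$, we have $q_j<\theta<m_j$. Take a closed walk from $j$ that uses every edge inside $K'$; it is empty if $K'=\{j\}$. Composing \eqref{eq:phi} along the walk gives an affine function $\psi$ with $y_j\ge\psi(y_j)$ for all $y\in\Pi$. Equality holds at $\theta$, which is an interior point of the range $[q_j,m_j]$ of $y_j$. So $\psi$ is the identity. As the maps $\varphi_{ih}$ are strictly increasing, every inequality on the walk is an equality on all of $\Pi$.

The edges inside $K'$ are therefore present throughout $\Pi$, which gives $K'\subseteq K$. The reverse inclusion holds by the definition of a block, so $K'=K$. Moreover, on $\Pi$ each coordinate $h\in K$ is a strictly increasing function of coordinate $j$. Hence
\[
q_h<z_h(\theta)<m_h\le\beta_h\qquad(h\in K).
\]
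Take the matching that makes $K$ good at $z(\theta)$. Its pairs belong to $\sigma$ or are edges inside $K'$, so they are tight at $q$. They are also permitted at $q$, because no interval $B_{ih}$ has an endpoint in $(q_h,\beta_h)$. So $K$ is good at $q$, contrary to its choice.

Both cases are impossible, and so $z(m_j)\le r$.

\textbf{The number of iterations.} Rents never decrease, so each room reaches each of its critical values at most once. Consider an iteration in which no coordinate reaches $\beta$, and let $q'$ be the new vector. The slopes $\lambda_{ih}$ are then the same at $q'$, and $\sigma$ is still EF there. If $\sigma$ still minimized the product of slopes, the argument with gains would give a point of $\Pi$ strictly above $q'$ in every coordinate. This is impossible, as $q'_j=m_j$. So the minimum product strictly decreases. There are at most $s+1$ slopes after Step 1, and a product of $n$ of them takes at most $(n+1)^s$ values. With $N$ critical values in all, there are at most $(N+1)(n+1)^s$ iterations.

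\textbf{The cost of an iteration.} Step 2(c) is the Hungarian method with products in place of sums. The other steps take polynomially many matchings and linear programs; in Step 2(e) we maximize the slack of each inequality \eqref{eq:phi} over $\Pi$.

It remains to bound the size of the numbers. The new vector is the least point of a face of $\Pi$, and hence a vertex. Each inequality of $\Pi$ has at most two variables. So each coordinate of a vertex arises, by at most $n$ applications of maps $\varphi_{ih}^{\pm1}$, from one number. That number is a coordinate of $q$, a coordinate of $\beta$, or the unique fixed point of a composition of at most $n$ such maps. The vector $\beta$ and the coefficients of the maps come directly from the input. The largest encoding length of a coordinate of $q$ therefore grows by an additive polynomial in each iteration, and the stated running time follows.
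\end{proof}

\end{document}
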